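# THE BEST POSSIBLE ORDER OF ACCURACY OF FINITE-DIMENSIONAL APPROXIMATION FOR ILL-POSED CONVEX VECTOR OPTIMIZATION UNDER A SOURCE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the least-norm common minimizer of several convex functionals can be recovered from perturbed Galerkin equations. The space is reflexive, smooth and strictly convex, the projections have norm one, the derivatives are Lipschitz, and a source condition holds. The least worst-case error over all methods is expressed, up to constant factors, through the modulus of convexity of the Galerkin subspace, and operator regularization attains it. In $\ell^p$, $1<p<\infty$, with coordinate subspaces, it is of order $h^{1/(2s-1)}+\gamma^{1/s}$, where $s=\max\{2,p\}$, $h$ is the data error and $\gamma$ bounds the projection error of the solution. For every method, one fixed problem in $\ell^p$ shows that neither exponent can be raised. As an application, we find the exact order of the error for nonnegative self-adjoint equations in Hilbert space under source conditions of order $\mu\ge1/2$. If nothing is assumed about the projection error of the operator, this order is $h^{1/3}+\gamma^{1/2}$ for all such $\mu$.

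## 1. INTRODUCTION

Let $X$ be an infinite-dimensional real reflexive Banach space such that $X$ and $X^*$ are strictly convex, and let $U:X\to X^*$ be its normalized duality mapping. Consider continuous convex functionals $\varphi_0,\dots,\varphi_N$ on $X$ with Gâteaux derivatives $A_0,\dots,A_N$. We assume that the set $Q$ of their common minimizers is nonempty and does not contain $0$, and we seek its element $u$ of least norm. Only monotone hemicontinuous operators $A_j^h$ are given, with

$$\|A_j^h(x)-A_j(x)\|\le h\,g(\|x\|),\qquad x\in X, \tag{1.1}$$

where $g$ is bounded on bounded sets.

Let $P_n$ be linear projections of norm one onto increasing finite-dimensional subspaces $X_n$, with $P_nx\to x$ for all $x$. Put $\gamma_n=\|(I-P_n)u\|$. We call the operators $A_j^{hn}=P_n^*A_j^hP_n$ the *Galerkin data*. Thuy and Buong [13] studied the unique solution $x_{\alpha,n}^h\in X_n$ of

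$$\sum_{j=0}^N\alpha^{\lambda_j}A_j^{hn}(x)+\alpha P_n^*U(x)=0,\qquad 0=\lambda_0<\lambda_1<\dots<\lambda_N<1, \tag{1.2}$$

which discretizes the method of [2]. Their rate estimates use the following conditions.

**(A)** $A_0$ is continuously Fréchet differentiable, and $\|A_0(x)-A_0'(u)(x-u)\|\le\tau\|A_0(x)\|$ near $u$.

**(B)** $U(u)=A_0'(u)^*z$ for some $z\in X$.

**(C)** $\|A_j(P_nu)\|\le K\gamma_n$ for all $j$ and $n$. This holds, for example, if the $A_j$ are Lipschitz.

**(D)** For some $s\ge2$ and every bounded set there is $m_U>0$ such that $\langle U(x)-U(y),x-y\rangle\ge m_U\|x-y\|^s$ on that set.

They also assume that $U$ is Hölder continuous and that the perturbed operators map $X_n$ into $X_n^*$. For $\alpha\sim(h+\gamma_n)^\eta$ their bound contains the term $(h+\gamma_n)^{\theta_1}$, where

$$\theta_1=\min\Big\{\frac{1-\eta}{s-1},\frac{\lambda_1\eta}{s}\Big\}<\frac1{2s-1}$$

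and the projection error is maximized over $Q$. Their a posteriori rule gives no better exponent.

More is known without discretization. Using variational source conditions, Hofmann, Kaltenbacher and Resmerita [6] obtained the rate $h^{1/3}$ in Hilbert space, and Grasmair and Hildrum [5, Theorem 2.7] obtained rates in Banach space that include $h^{1/(2s-1)}$. Limits to the accuracy of Lavrentiev's method are proved in [10, 11], but they concern that method only. For linear equations, Plato and Vainikko [12] bound the discretization error through the projection error of the operator. Pereverzev and Solodky [9] study the number of Galerkin coefficients needed for classes of smoothing operators.

We ask what accuracy, in terms of $h$ and $\gamma_n$, can be reached by *any* procedure that uses the Galerkin data. Under (A)–(D) alone we obtain for (1.2) the rate $h^{1/(2s-1)}+\gamma_n^{1/s}$ (Theorem 1). Our main contribution is the lower bounds. For Lipschitz derivatives and a normalized source condition, (1.2) is optimal in order among all methods, in every space as above and on every $X_n$ of dimension at least two (Theorem 2). In $\ell^p$ the exponents are sharp even for individual problems (Theorem 3). Section 3 determines the effect of stronger source conditions on self-adjoint linear equations in Hilbert space.

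We shall use the modulus of convexity of $X_n$, for $\dim X_n\ge2$:

$$\delta_n(\varepsilon)=\min\{1-\|x+y\|/2:\ x,y\in X_n,\ \|x\|=\|y\|=1,\ \|x-y\|\ge\varepsilon\}.$$

It is positive for $\varepsilon>0$ and continuous on $[0,2)$ (see [4]). By the theorems of Nordlander [8] and Figiel [3] (see also [1]), there is an absolute constant $c_0>0$ such that

$$\delta_n(\varepsilon)\le\varepsilon^2/4,\qquad \delta_n(\varepsilon')\ge c_0(\varepsilon'/\varepsilon)^2\delta_n(\varepsilon)\quad(0<\varepsilon\le\varepsilon'\le2). \tag{1.3}$$

Since $\|P_n\|=1$ and norming functionals are unique,

$$P_n^*U(x)=U(x)\quad(x\in X_n),\qquad \|P_n^*a\|=\|a|_{X_n}\|\quad(a\in X^*). \tag{1.4}$$

We write $a\sim b$ if $a/b$ lies between two positive constants, and $a\otimes a$ for the operator $x\mapsto\langle a,x\rangle a$.

## 2. MAIN RESULT

The source condition will be used in the form

$$\langle U(u),u-x\rangle\le\rho\sqrt{2(\varphi_0(x)-\varphi_0(u))}, \tag{2.1}$$

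which is a variant of the conditions in [5, 6]. As is usual for discretized Tikhonov functionals (see [7]), we compare function values at the regularized solution and at $P_nu$.

**Lemma 1.** *Let (C) hold, let $0<\alpha\le1$, and let (2.1) hold at $x=x_{\alpha,n}^h$. Then*

$$\langle U(x)-U(u),x-u\rangle\le\frac{\rho^2\alpha}2+\frac{N+1}\alpha\Big(K\gamma_n^2+h\,g(\|x\|)\,\|x-P_nu\|\Big). \tag{2.2}$$

*Proof.* Put $v=P_nu$. Equation (1.2) gives

$$\sum_{j=0}^N\alpha^{\lambda_j}\langle A_j^h(x),x-v\rangle+\alpha\langle U(x),x-v\rangle=0. \tag{2.3}$$

By convexity, $\varphi_j(v)-\varphi_j(u)\le\langle A_j(v),v-u\rangle\le K\gamma_n^2$, and therefore

$$\langle A_j^h(x),x-v\rangle\ge\varphi_j(x)-\varphi_j(u)-K\gamma_n^2-h\,g(\|x\|)\|x-v\|.$$

By (1.4), $\langle U(x),x-v\rangle=\langle U(x),x-u\rangle$. Dropping the nonnegative differences $\varphi_j(x)-\varphi_j(u)$ for $j\ge1$, we get

$$\varphi_0(x)-\varphi_0(u)+\alpha\langle U(x),x-u\rangle\le(N+1)\big(K\gamma_n^2+h\,g(\|x\|)\|x-v\|\big).$$

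Now add the inequality $\alpha\langle U(u),u-x\rangle\le\varphi_0(x)-\varphi_0(u)+\rho^2\alpha^2/2$, which follows from (2.1). ■

**Theorem 1.** *Assume (A)–(D), and choose $\alpha\sim h^{s/(2s-1)}+\gamma_n>0$. Then, as $h\to0$ and $n\to\infty$,*

$$\|x_{\alpha,n}^h-u\|=O\big(h^{1/(2s-1)}+\gamma_n^{1/s}\big).$$

*Proof.* We first show that (2.1) holds on every ball about $u$. Choose $r>0$ so that $A_0$ is $L$-Lipschitz and the inequality in (A) holds for $\|x-u\|\le2r$.

Let $\|x-u\|\le r$. A steepest descent step from $x$ of length $\|A_0(x)\|/L\le r$ lowers $\varphi_0$ by at least $\|A_0(x)\|^2/(2L)$. Hence $\|A_0(x)\|^2\le2L(\varphi_0(x)-\varphi_0(u))$. Moreover,

$$\langle U(u),u-x\rangle=\langle A_0'(u)(u-x),z\rangle\le(1+\tau)\|z\|\,\|A_0(x)\|.$$

Thus (2.1) holds on this ball with $\rho_0=(1+\tau)\|z\|\sqrt L$. If $\|x-u\|\le R$ and $R\ge r$, apply this to $u+(r/R)(x-u)$. Convexity of $\varphi_0$ gives (2.1) with $\rho=\rho_0\sqrt{R/r}$.

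Now let $x=x_{\alpha,n}^h$ and $v=P_nu$. By (2.3) and the monotonicity of $A_j^h$,

$$\alpha\langle U(x),x-v\rangle\le(N+1)\big(h\,g(\|v\|)+K\gamma_n\big)\|x-v\|.$$

Since $h+\gamma_n=O(\alpha)$, the points $x$ remain bounded. We also have $\|x-v\|\le\|x-u\|$ and $h/\alpha=O(\alpha^{(s-1)/s})$. Lemma 1 and (D) yield

$$\|x-u\|^s\le C\big(\alpha+\alpha^{(s-1)/s}\|x-u\|\big),$$

so $\|x-u\|=O(\alpha^{1/s})$. ■

For the lower bounds we use the standard device of optimal recovery: two problems with the same data and distant solutions. A *quadratic problem* $(B,u)$ consists of $u\ne0$ and a bounded symmetric operator $B:X\to X^*$ with $\langle Bx,x\rangle>0$ for $x\ne0$. Its functionals are

$$\varphi_0(x)=\dots=\varphi_N(x)=\tfrac12\langle B(x-u),x-u\rangle.$$

Then $Q=\{u\}$, conditions (A) and (C) hold, and (B) reads $U(u)=Bz$.

In the next two lemmas $P=P_n$. They require only that $X_n$ have dimension and codimension at least two, so $X$ may also be finite-dimensional.

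**Lemma 2.** *Let $\|w\|=1$, $Pw=0$ and $t>0$. Let $u_\pm\in X_n+tw$, $\|u_\pm\|\le2$ and $|c_\pm|\le5$. Put $a_\pm=U(u_\pm)/\|u_\pm\|$ and $d=u_+-u_-$. There are quadratic problems $(B_\pm,u_\pm)$ such that*

$$\|B_\pm\|\le C_0,\qquad U(u_\pm)=B_\pm z_\pm,\qquad\|z_\pm\|\le C_0\|u_\pm\|,\qquad P^*B_+P=P^*B_-P,$$

*where $C_0=1158$, and*

$$P^*(B_+u_+-B_-u_-)=\big(\langle a_+,d\rangle-c_-t\big)P^*a_++\big(\langle a_-,d\rangle+c_+t\big)P^*a_-. \tag{2.4}$$

*Proof.* The functional $w^*=(I-P)^*U(w)$ vanishes on $X_n$, has norm at most $2$, and equals $1$ at $w$. Choose a unit functional $y^*$ vanishing on $X_n+\mathbb Rw$ and a unit vector $y$ with $\langle y^*,y\rangle=1$. Set

$$b_\pm=a_\mp+c_\pm w^*+23y^*,\qquad B_\pm^0=a_\pm\otimes a_\pm+b_\pm\otimes b_\pm.$$

Then $\|b_\pm\|\le34$, $P^*b_\pm=P^*a_\mp$ and $\langle b_\pm,u_\pm\rangle=\langle a_\mp,u_\pm\rangle+c_\pm t$. It follows that $P^*B_+^0P=P^*B_-^0P$ and that (2.4) holds for $B_\pm^0$.

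Put $y_\pm=y-\langle a_\pm,y\rangle u_\pm/\|u_\pm\|$. Then $\|y_\pm\|\le2$, $\langle a_\pm,y_\pm\rangle=0$ and $\langle b_\pm,y_\pm\rangle\ge23-2\cdot11=1$. The vectors

$$z_\pm=u_\pm-\frac{\langle b_\pm,u_\pm\rangle}{\langle b_\pm,y_\pm\rangle}\,y_\pm$$

therefore satisfy $B_\pm^0z_\pm=U(u_\pm)$ and $\|z_\pm\|\le69\|u_\pm\|$.

It remains to make the forms positive definite. The form of $B_\pm^0$ is positive definite on $L_\pm=\operatorname{span}\{u_\pm,y_\pm\}$. Applying $y^*$ and then $w^*$ shows that $L_\pm\cap X_n=\{0\}$. Let $\Pi_\pm$ be a bounded projection onto $X_n$ vanishing on $L_\pm$. By separability there are functionals $\ell_i^\pm$ of norm at most one whose common kernel is $X_n+L_\pm$. Fix a Euclidean norm $|\cdot|$ on $X_n$, and define symmetric operators $C_\pm$ by

$$\langle C_\pm x,x\rangle=|\Pi_\pm x|^2+\sum_{i\ge1}2^{-i}\langle\ell_i^\pm,x\rangle^2.$$

The operator $C_\pm$ vanishes on $L_\pm$, its form is positive off $L_\pm$, and $P^*C_+P=P^*C_-P$. Since $u_\pm,z_\pm\in L_\pm$, the operators $B_\pm=B_\pm^0+\theta C_\pm$ have all the required properties when $\theta>0$ and $\theta\|C_\pm\|\le1$. ■

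**Lemma 3.** *Let $0<\varepsilon\le1$, $0<\gamma\le1$, $h\ge0$ and $\delta_n(\varepsilon)\le2\max\{\gamma,\sqrt{h\varepsilon}\}$. There are quadratic problems $(B_\pm,u_\pm)$ with*

$$\|B_\pm\|\le1,\qquad U(u_\pm)=B_\pm z_\pm,\qquad\|z_\pm\|\le C_0^2\|u_\pm\|\le1,\qquad\|(I-P)u_\pm\|\le\gamma,$$

$$P^*B_+P=P^*B_-P,\qquad\|P^*(B_+u_+-B_-u_-)\|\le h,\qquad\|u_+-u_-\|\ge c_1\varepsilon,$$

*where $c_1>0$ is an absolute constant.*

*Proof.* Put $\delta=\delta_n(\varepsilon)$, and let $x,y$ attain the minimum in its definition. Let $f_-\in X_n^*$ be the norming functional of $v_-=(x+y)/\|x+y\|$. Then $f_-\ge1-2\delta$ at $x$ and at $y$, hence on the segment $[x,y]$. Fix a unit vector $w$ with $Pw=0$.

*Case 1: $\delta\le2\gamma$.* Take

$$t=\gamma,\qquad d=(y-x)/3,\qquad u_-=x+d+\gamma w,\qquad u_+=x+2d+\gamma w.$$

Since $\|P\|=1$, the norm on $[x,y]+\gamma w$ lies between $1-4\gamma$ and $1+\gamma$. This segment contains $u_\pm+d$ and $u_\pm-d$, so the subgradient inequality for the norm gives $|\langle a_\pm,d\rangle|\le5\gamma$. We may thus take $c_-=\langle a_+,d\rangle/\gamma$ and $c_+=-\langle a_-,d\rangle/\gamma$ in Lemma 2. Then (2.4) vanishes, while $\|d\|\ge\varepsilon/3$.

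*Case 2: $\delta^2\le4h\varepsilon$.* Here $h>0$. Put $\vartheta_0=8\delta/\varepsilon$. We claim that there is a unit vector $v_+\in X_n$ whose norming functional $f_+\in X_n^*$ satisfies

$$\|v_+-v_-\|=\varepsilon/4,\qquad\|f_+-f_-\|\le2\vartheta_0. \tag{2.5}$$

If $\vartheta_0\ge1$, any unit vector at this distance will do. Let $\vartheta_0<1$. Interchanging $x$ and $y$ if necessary, assume $\|x-v_-\|\ge\varepsilon/2$, and let $f_0\in X_n^*$ be the unit functional norming $x-v_-$. For $0\le\vartheta\le\vartheta_0$, let $v(\vartheta)$ maximize $f_-+\vartheta f_0$ on the unit ball of $X_n$. This point is unique, hence continuous in $\vartheta$, and $v(0)=v_-$. Comparison with $x$ gives

$$1+\vartheta_0\langle f_0,v(\vartheta_0)\rangle\ge1-2\delta+\vartheta_0\langle f_0,x\rangle,$$

so $\langle f_0,v(\vartheta_0)-v_-\rangle\ge\varepsilon/4$. Consequently some $v_+=v(\vartheta)$ is at distance exactly $\varepsilon/4$ from $v_-$. Its norming functional is $(f_-+\vartheta f_0)/\|f_-+\vartheta f_0\|$, which proves (2.5).

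Set

$$\Delta_\pm=1-\langle f_\mp,v_\pm\rangle\in[0,1/4],\qquad r_\pm=\frac2{2-\Delta_\pm}\in[1,8/7],\qquad d=r_+v_+-r_-v_-.$$

Then $\|d\|\ge\|v_+-v_-\|/2=\varepsilon/8$ and $\langle f_++f_-,d\rangle=0$. Therefore

$$0\le\langle f_+,d\rangle=-\langle f_-,d\rangle=\tfrac12(r_+\Delta_++r_-\Delta_-)\le\langle f_+-f_-,v_+-v_-\rangle\le4\delta,$$

and

$$\big\|\langle f_+,d\rangle f_++\langle f_-,d\rangle f_-\big\|\le64\delta^2/\varepsilon\le256h.$$

Apply Lemma 2 with $u_\pm=r_\pm v_\pm+tw$ and $c_\pm=0$. As $t\to0$ we have $a_\pm|_{X_n}\to f_\pm$, because $U$ is norm-to-weak continuous. By (1.4), the norm of (2.4) is at most $257h$ for sufficiently small $t\in(0,\gamma]$.

In both cases, divide $B_\pm$ by $C_0$ and $u_\pm$ by $2C_0^2$. This gives the assertion with $c_1=1/(16C_0^2)$. ■

The two problems of Lemma 3 cannot be distinguished at the error level $h$. Indeed, the monotone operator

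$$x\mapsto B_-(x-u_-)-P^*(B_+u_+-B_-u_-) \tag{2.6}$$

satisfies (1.1) for the second problem with $g\equiv1$, and its Galerkin data are the exact data of the first.

Let $\mathcal K_n(\gamma)$ be the class of problems for which all $A_j$ are $1$-Lipschitz, (2.1) holds on $X$ with $\rho=1$, and $\gamma_n\le\gamma$. Define

$$E_n(h,\gamma)=\inf_\Phi\,\sup\big\|\Phi(A_0^{hn},\dots,A_N^{hn})-u\big\|.$$

The infimum is over all maps $\Phi$ with values in $X$, which may depend on $n,h,\gamma$. The supremum is over $\mathcal K_n(\gamma)$ and all perturbations (1.1) with $g\equiv1$.

**Theorem 2.** *Let $\dim X_n\ge2$, $0\le h\le1$, $0<\gamma\le1$, and*

$$\omega=\max\big\{\varepsilon\in(0,1]:\ \delta_n(\varepsilon)\le\gamma+\sqrt{h\varepsilon}\,\big\}.$$

*There are absolute constants $c,C>0$ such that*

$$c\,\omega\le E_n(h,\gamma)\le C(N+1)\,\omega.$$

*The upper bound holds for the method (1.2) with $\alpha=(\gamma+\sqrt{h\omega})/2$. The lower bound holds already for quadratic problems satisfying (B) with $\|z\|\le1$.*

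*Proof.* Apply Lemma 3 with $\varepsilon=\omega$. Both problems belong to $\mathcal K_n(\gamma)$, because

$$\langle Bz,u-x\rangle\le\langle Bz,z\rangle^{1/2}\langle B(x-u),x-u\rangle^{1/2}.$$

By (2.6) they have common admissible data, so $E_n(h,\gamma)\ge c_1\omega/2$.

For the upper bound, (1.3) gives $\gamma\le\omega^2$ and $h\le\omega^3$, whence $\alpha\le\omega^2\le1$. Taking $x=0$ in (2.1) gives $\|u\|\le1$. Write

$$x=x_{\alpha,n}^h,\qquad v=P_nu,\qquad e=\|x-v\|=T\omega,\qquad D=\langle U(x)-U(u),x-u\rangle.$$

Since $\|x-u\|\le(T+1)\omega$, it suffices to bound $T$. Put $C_1=9(N+1)$ and suppose that $T\ge64C_1$. As $\gamma\le2\alpha$ and $h\omega\le4\alpha^2$, Lemma 1 gives

$$D\le C_1T\alpha. \tag{2.7}$$

On the other hand, (1.4) and $\|v\|\le\|u\|$ imply

$$D\ge(\|x\|-\|u\|)^2+\big(\|x\|\|v\|-\langle U(x),v\rangle\big), \tag{2.8}$$

and both summands are nonnegative. Hence

$$\big|\|x\|-\|v\|\big|\le\sqrt D+\gamma\le2\sqrt{C_1T}\,\omega\le e/4.$$

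Together with $e\le\|x\|+\|v\|$, this yields $\|v\|\ge3e/8$ and $\|x\|\ge\|v\|/3$. In particular $e\le8/3$. Thus $\omega<1$, and $\delta_n(\omega)=2\alpha$ by continuity. Furthermore,

$$\varepsilon':=\Big\|\frac x{\|x\|}-\frac v{\|v\|}\Big\|\ge\frac{3e}{4\|v\|}\ge\omega.$$

For unit vectors $\hat x,\hat v$ one has $1-\langle U(\hat x),\hat v\rangle\ge2-\|\hat x+\hat v\|$. By (2.8) and (1.3), therefore,

$$D\ge2\|x\|\|v\|\,\delta_n(\varepsilon')\ge\tfrac34c_0T^2\alpha.$$

Comparison with (2.7) gives $T\le4C_1/(3c_0)$. ■

The problems in Theorem 2 depend on $n$, $h$ and $\gamma$, whereas Theorem 1 and the estimates of [13] concern a fixed problem. We next show that fixing the problem does not improve the exponents. A *method* now assigns an element of $X$ to the Galerkin data, $n$, $h$ and the exact value of $\gamma_n$. Recall that $\ell^p$ satisfies (D) with $s=\max\{2,p\}$ (see [1]).

**Theorem 3.** *Let $X=\ell^p$, $1<p<\infty$, $s=\max\{2,p\}$, and let $P_n$ retain the first $n$ coordinates. Let $\kappa$ be positive and nondecreasing on $(0,\infty)$, with $\kappa(0+)=0$. For every method there is a quadratic problem $(B,u)$, with $B$ compact and $U(u)$ in the range of $B$, for which the output $\tilde x$ has both of the following properties.*

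*(i) With exact data, $\|\tilde x-u\|\ge\kappa(\gamma_n)\gamma_n^{1/s}>0$ for infinitely many $n$.*

*(ii) Along a sequence with $n\to\infty$, $h\to0$ and $\gamma_n\le h$, there are perturbations (1.1) with $g\equiv1$ for which $\|\tilde x-u\|\ge\kappa(h)h^{1/(2s-1)}$.*

*Proof.* The modulus of convexity of $\ell_2^p$ is at most $\varepsilon^s$ for $\varepsilon\le1$. For $p\le2$ this follows from (1.3). For $p>2$ use the points $((1-(\varepsilon/2)^p)^{1/p},\pm\varepsilon/2)$.

Put $q_k=s$ for odd $k$ and $q_k=2s-1$ for even $k$. Let $\beta_k=\varepsilon_k^{q_k}$, where $\varepsilon_k\in(0,1]$ is chosen below. Lemma 3 applies to $\ell_2^p\subset\ell_4^p$ with $\varepsilon=\varepsilon_k$ and $\gamma=\beta_k$, taking $h=0$ for odd $k$ and $h=\beta_k$ for even $k$.

From the resulting problems form, on $\ell_8^p$,

$$G_\pm^k=B_\pm\oplus B_\mp,\qquad y_\pm^k=(u_\pm,u_\mp),$$

and place the four observed coordinates first. The vectors $y_\pm^k$ have equal norms, at most $2$. Their unobserved parts have equal norms, at most $2\beta_k$, and $\|y_+^k-y_-^k\|\ge c_1\varepsilon_k$. The observed submatrices of $G_\pm^k$ coincide. The observed parts of $G_\pm^ky_\pm^k$ coincide for odd $k$ and differ by at most $2\beta_k$ for even $k$. The map $J(x)=\|x\|^{p-2}U(x)$ acts coordinatewise, so $J(y_\pm^k)=G_\pm^k\zeta_\pm^k$ with $\|\zeta_\pm^k\|\le2C_0^2$.

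Choose positive numbers $t_1,\varepsilon_1,t_2,\varepsilon_2,\dots$ successively so that, with $d_k=3t_k\beta_k$,

$$t_k^{p-1}\le4^{-k},\qquad\kappa(d_k)\le c_1t_k/6,\qquad t_{k+1}\le t_k\beta_k/4.$$

For a sequence of signs $\sigma_k$ put

$$B=\bigoplus_k2^{-k}G_{\sigma_k}^k,\qquad u=\bigoplus_kt_ky_{\sigma_k}^k.$$

This is a quadratic problem with compact $B$. Moreover $J(u)=B\zeta$, where $\zeta=\bigoplus_k2^kt_k^{p-1}\zeta_{\sigma_k}^k\in\ell^p$.

Let $n_k=8k-4$. The number $\gamma_{n_k}$ is independent of all the signs, and

$$0<\gamma_{n_k}\le2t_k\beta_k+2\sum_{i>k}t_i\le d_k.$$

Set $h_k=0$ for odd $k$ and $h_k=d_k$ for even $k$. At the level $(n_k,h_k)$, give the method the exact Galerkin data corresponding to $\sigma_k=+$. These data depend only on $\sigma_1,\dots,\sigma_{k-1}$, and by the construction (2.6) they are admissible for either value of $\sigma_k$.

We can therefore choose the signs inductively so that the $k$-th block of the output is at distance at least $c_1t_k\varepsilon_k/2$ from $t_ky_{\sigma_k}^k$. Then

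$$\|\tilde x-u\|\ge3\kappa(d_k)\varepsilon_k\ge\kappa(d_k)\,d_k^{1/q_k}.$$

Odd $k$ give (i), and even $k$ give (ii). ■

**Remarks.** Compared with $\theta_1$, Theorem 1 raises both exponents and removes their dependence on $\lambda_1$. By Theorem 3, no parameter choice and no other use of the Galerkin data can raise them further under (A)–(D). In that theorem $Q=\{u\}$, so our $\gamma_n$ equals that of [13].

Neither our upper nor our lower bounds assume the inclusion $A_j^h(X_n)\subset X_n^*=P_n^*X^*$ used in [13]. If it holds for all $j$, then (1.4) shows that $x_{\alpha,n}^h$ solves the undiscretized regularized equation, so there is no discretization error to estimate.

## 3. AN APPLICATION

We now examine whether a smoother solution or a well approximated operator changes the picture. Let $X$ be a Hilbert space, $\dim X_n\ge3$, $P=P_n$ and $P^\perp=I-P$. Consider the minimization of $\frac12\langle Bx,x\rangle-\langle f,x\rangle$, where $B=B^*$, $0\le B\le I$, $f=Bu$ and

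$$u=B^\mu z,\qquad\|z\|\le1,\qquad\|BP^\perp\|\le\xi,\qquad\|P^\perp u\|\le\gamma. \tag{3.1}$$

The data are $B_n=PBP$ and $Pf^h$, with $\|f^h-f\|\le h$. Let $E$ be the least worst-case error over (3.1) of an arbitrary map from these data to $X$.

The moment inequality gives $\|P^\perp u\|\le\xi^{\min\{\mu,1\}}$, so larger values of $\gamma$ need not be considered. For this extreme value, the upper bound below is the estimate $O(h^{\mu/(\mu+1)}+\xi^{\min\{\mu,1\}})$ of [12], where the exponent $\min\{\mu,2\}$ also appears. The theorem gives the exact order for every smaller $\gamma$ as well.

**Theorem 4.** *Let $\mu\ge1/2$, $m=\min\{\mu,2\}$, $0<\xi\le1$, $0\le h\le1$, $0\le\gamma\le\xi^{\min\{\mu,1\}}$ and $h+\gamma>0$. Then, with constants depending only on $\mu$,*

$$E\sim h^{\mu/(\mu+1)}+\gamma+\min\Big\{\xi^m,\ (\xi^{2m-1}h)^{1/3}+(\xi^m\gamma)^{1/2}\Big\}. \tag{3.2}$$

*In particular, for $\xi=1$ we have $E\sim h^{1/3}+\gamma^{1/2}$ for every $\mu\ge1/2$.*

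*Proof.* The last term of (3.2) lies between $\xi^m\varepsilon$ and $2\xi^m\varepsilon$, where

$$\varepsilon=\min\Big\{1,\ \max\big\{(h/\xi^{m+1})^{1/3},(\gamma/\xi^m)^{1/2}\big\}\Big\}.$$

*Upper bound.* For $0<\lambda\le1$, let $F$ be the orthogonal projection onto the span of the eigenvectors of $B_n|_{X_n}$ with eigenvalues at most $\lambda$. Let $G$ invert $B_n$ on the range of $P-F$ and vanish on its orthogonal complement. Then

$$Gf^h-u=G(f^h-f)+GBP^\perp u-Fu-P^\perp u.$$

Here $\|GB^{1/2}\|^2=\|GB_nG\|\le1/\lambda$ and $\|B^{1/2}P^\perp\|^2\le\xi$. With $\chi_\nu=\|B^\nu F\|$ we obtain

$$E\le h/\lambda+\gamma\sqrt{\xi/\lambda}+\chi_\mu+\gamma. \tag{3.3}$$

We have $\chi_0\le1$, $\chi_{1/2}\le\sqrt\lambda$ and $\|P^\perp BF\|\le\beta:=\min\{\xi,\sqrt{\xi\lambda}\}$. The identity $BF=FB_nF+P^\perp BF$ gives

$$\chi_{\nu+1}\le\lambda\chi_\nu+\|B^\nu P^\perp\|\,\beta,\qquad\chi_2\le\lambda^2+\lambda\beta+\xi\beta. \tag{3.4}$$

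If $\varepsilon<1$, take $\lambda=\xi\varepsilon^2$. Then $\chi_{1/2}\le\xi^{1/2}\varepsilon$ and $\chi_2\le3\xi^2\varepsilon$. By the moment inequality, $\chi_\mu\le\chi_m\le3\xi^m\varepsilon$. Since $h\le\xi^{m+1}\varepsilon^3$ and $\gamma\le\xi^m\varepsilon^2$, (3.3) gives $E\le6\xi^m\varepsilon$.

If $\varepsilon=1$, take $\lambda=\max\{\xi,h^{1/(\mu+1)}\}$. Then $\chi_2\le3\lambda^2$, so $\chi_\nu\le3\lambda^\nu$ for $0\le\nu\le2$. For $\nu\ge1$, (3.4) gives $\chi_{\nu+1}\le\lambda\chi_\nu+\xi^2$. Thus $\chi_\mu\le3\lambda^\mu+\mu\xi^2$, and (3.3) gives $E=O(h^{\mu/(\mu+1)}+\gamma+\xi^m)$.

*Lower bound.* Take orthonormal vectors $e_1,e_2,e_3\in X_n$ and $e_4\perp X_n$. All operators below vanish on the orthogonal complement of their span. For each term of (3.2) we exhibit two problems with common data.

For the first term take $B=h^{1/(\mu+1)}e_1\otimes e_1$, $u_\pm=\pm h^{\mu/(\mu+1)}e_1$ and $f^h=0$.

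For the second term use exact data. If $\mu\le1$, take $B=\xi e_4\otimes e_4$ and $u_\pm=\pm\gamma e_4$. If $\mu>1$, take $u_\pm=\sqrt{1-\gamma^2}\,e_1\pm\gamma e_4$ and $B_\pm=u_\pm\otimes u_\pm$.

For the third term let $0<\eta\le1/40$ and

$$M=\begin{pmatrix}1&0&0&\eta\\0&2&0&\eta\\0&0&\eta\varepsilon^2&\eta\varepsilon\\\eta&\eta&\eta\varepsilon&2\eta\end{pmatrix}.$$

This matrix is positive definite, since its form equals

$$(x_1+\eta x_4)^2+2(x_2+\eta x_4/2)^2+\eta(\varepsilon x_3+x_4)^2+(\eta-\tfrac32\eta^2)x_4^2.$$

Also $\|Me_4\|\le3\eta$ and $\|M-\operatorname{diag}(1,2,0,0)\|\le4\eta\le0.1$. Hence $\|M\|\le3$, and $M$ has eigenvalues $\nu_i$ with $|\nu_i-i|\le0.1$ for $i=1,2$.

An eigenvector for $\nu_i$ has $x_4\ne0$, since otherwise the eigenvalue equations force all its coordinates to vanish. Let $\psi_i$ be the eigenvector with $x_4=\eta$. With $j=3-i$, its coordinates satisfy

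$$x_3=\frac{\eta^2\varepsilon}{\nu_i-\eta\varepsilon^2},\qquad x_j=\frac{\eta^2}{\nu_i-j},\qquad x_1+x_2+\varepsilon x_3+2\eta=\nu_i,$$

so $\|\psi_i\|\le3$. Put

$$y=\psi_1-\psi_2,\qquad y'=(1-\eta\varepsilon^2/\nu_1)\psi_1-(1-\eta\varepsilon^2/\nu_2)\psi_2.$$

Both vectors have norm at most $6$. Their third coordinates are

$$y_3=\frac{\eta^2\varepsilon(\nu_2-\nu_1)}{(\nu_1-\eta\varepsilon^2)(\nu_2-\eta\varepsilon^2)},\qquad y_3'=\eta^2\varepsilon\Big(\frac1{\nu_1}-\frac1{\nu_2}\Big),$$

and lie in $[\eta^2\varepsilon/3,\ \eta^2\varepsilon]$. Moreover,

$$y_4=0,\quad(My)_3=\eta\varepsilon^2y_3;\qquad(My')_3=0,\quad y_4'=-\varepsilon y_3'. \tag{3.5}$$

Take $(\Lambda,\eta)=(\xi,1/40)$ if $\mu\le2$, and $(\Lambda,\eta)=(1,\xi/40)$ if $\mu>2$. In both cases $\Lambda\eta=\xi/40$ and $\Lambda^\mu\eta^2=\xi^m/1600$. Let $S=\operatorname{diag}(1,1,-1,-1)$, and for $\bar y\in\{y,y'\}$ set

$$B_+=\Lambda M/3,\qquad u_+=(0.3\Lambda)^\mu\bar y/6,\qquad B_-=SB_+S,\qquad u_-=Su_+.$$

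Then $0\le B_\pm\le I$, $\|B_\pm P^\perp\|\le\xi$ and $PB_+P=PB_-P$. The vector $u_\pm$ is a combination of eigenvectors of $B_\pm$ with eigenvalues at least $0.3\Lambda$, so it satisfies the source condition in (3.1). The vectors $PB_\pm u_\pm$ differ only in the sign of the third coordinate.

By the definition of $\varepsilon$, either $\xi^{m+1}\varepsilon^3\le h$ or $\xi^m\varepsilon^2\le\gamma$. In the first case take $\bar y=y$. By (3.5), $P^\perp u_\pm=0$ and the third coordinate of $B_\pm u_\pm$ has modulus at most $h$, so deleting it gives common data. In the second case take $\bar y=y'$. By (3.5), the exact data coincide and $\|P^\perp u_\pm\|\le\gamma$. In either case,

$$E\ge\tfrac12\|u_+-u_-\|\ge(0.3\Lambda)^\mu\eta^2\varepsilon/18=\frac{0.3^\mu}{28800}\,\xi^m\varepsilon.\qquad■$$

**Corollary.** *For $p=2$, the problem in Theorem 3 can be chosen so that $u$ lies in the range of $B^\mu$ for every $\mu>0$.*

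*Proof.* Repeat the proof of Theorem 3 with $n_k=4k-1$ and the four-dimensional blocks

$$G_+^k=M/3,\qquad G_-^k=SG_+^kS,\qquad y_+^k=\bar y/6,\qquad y_-^k=Sy_+^k.$$

Here $\eta=1/40$ and $\varepsilon=\varepsilon_k$, with $\bar y=y'$ for odd $k$ and $\bar y=y$ for even $k$. By (3.5), these blocks have all the properties used there, with different absolute constants. Require in addition that $t_k\le2^{-k^2}$. Then $\|B^{-\mu}u\|\le\sum_k(2^k/0.3)^\mu t_k<\infty$ for every $\mu>0$. ■
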